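# Optimal Sequential Learning in Random Order Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian agents on an undirected network arrive in uniformly random order. Each predicts a binary ground truth from a private binary signal of fixed accuracy and the predictions of her earlier neighbors. Networks on which almost everyone is correct are known, but their guarantees allow polynomially many mistakes.

We show that when the agents know the order, the least expected number of mistakes on $n$ vertices is $\Theta(\log n)$. Up to a constant factor, a planner who dictates the order and the decision rules does no better. More generally, suppose the average degree is at most $D$ and an adversary inserts or deletes up to $k\le n$ rational agents before the order is drawn. Then the optimum is $\Theta(\log n+n/D+k)$, and an explicit family of graphs attains it for all $k$ simultaneously.

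We also show that inserting $k$ agents into an arbitrary network reduces the error of every original agent to $O(1/k)$. This holds in every equilibrium even if the order is hidden, and it gives networks with $O(\log^2 n)$ expected mistakes in that setting.

## 1 Introduction

A crowd that decides one person at a time can waste nearly all of its information. If everyone sees all earlier decisions, a few unlucky signals can start a permanent wrong herd [4, 5]. A designer who controls the order has a simple remedy: let some early "guinea pigs" decide alone, and show their decisions to everyone else [10, 11].

The remedy is harder to apply when the network is fixed first and the order is random. Whoever is meant to aggregate the independent opinions may arrive too soon. Her neighbors then copy her, and the opinions she was supposed to collect are never formed. Learning is nevertheless possible, as shown by the celebrity graph of Bahar et al. [3] and the expanders of Arieli, Sandomirskiy and Smorodinsky [2].

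Guo, Xiong and Gao [6] made the error rate central to this problem. They proved that $k$ modifications to a network multiply an agent's error by at most $k+1$, so accuracy implies robustness. They also showed how added agents can boost a network that does not learn. Their results raise three questions:

1. How small can the error be?
2. How robust can a network be at that error?
3. How much can $k$ added agents achieve?

We answer all three in their model, up to constant factors that depend only on the signal accuracy.

### 1.1 Our Contributions

Let $M(G)$ be the expected number of wrong predictions on $G$. Our main result, for agents who know the order, is an explicit graph that we call the *ruler network* (Theorem 4.1). With a suitable degree it satisfies $M=O(\log n)$, and *every* agent errs with probability $O(\log n/n)$. No choice of order and decision rules gives $o(\log n)$ mistakes (Proposition 3.1). Random arrival and self-interest together therefore cost only a constant factor.

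The same network is optimally robust. After $k$ vertex insertions or deletions it makes $O(\log n+k)$ mistakes, even though inserted agents may be adjacent to anyone. Sparser versions give the whole trade-off $\Theta(\log n+n/D+k)$ for average degree $D$ and $k\le n$ (Corollary 4.2). The multiplicative bound of [6] says nothing once $k\ge D$, whereas our networks keep learning whenever $D\to\infty$ and $k=o(n)$. The key is an exchange lemma, valid in every graph: a rational agent is unlikely to pre-empt many independent opinions without first seeing many (Lemma 3.2).

Finally, we give one gadget on at most $k$ vertices that boosts every graph, leaving each original agent with error $O(1/k)$ (Theorem 4.5). By [6], this order is best possible for agents whose original error is bounded away from zero. The guarantee also holds in every equilibrium of the hidden-order model of [2, 3], where it yields $O(\log^2 n)$ mistakes. We do not know whether that last bound is tight.

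### 1.2 Related Work

*Random orders:* The analysis of the celebrity graph in [3] reaches error $\varepsilon$ with $O(\varepsilon^{-3}\log(1/\varepsilon))$ agents, which allows about $n^{2/3}$ mistakes. The guarantee in [2] is error $O(d^{-1/2})$ on $d$-regular graphs of girth $\Omega(d)$, so $n$ is at least exponential in $d$. The boosted complete graphs of [6] are shown to learn, but their rates are not optimized. We know of no earlier random-order guarantee of $n^{o(1)}$ mistakes. Our constructions build on the celebrities of [3] and the guinea pig gadgets of [6].

*Fixed orders:* Sgroi [10] optimizes the number of guinea pigs. Peres et al. [9] let agent $t$ reveal her signal with probability $c/t$ and obtain the optimal error $\Theta(1/t)$ for that scheme, so logarithmically many mistakes. Their revealers are imposed exogenously. Lu et al. [8] and Sugano [13] construct deterministic networks that learn under a prescribed order.

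*Robustness:* The expanders of [2] survive the deletion of any fixed fraction of their vertices. Our bound is informative only for small fractions, but it covers insertions and has the optimal rate. Our allowance for edge changes at every vertex follows the notion of local resilience [12].

## 2 Setting

We use the model of [6]. The ground truth $\theta\in\{0,1\}$ is uniform. Given $\theta$, the private signals are independent, and each equals $\theta$ with a fixed probability $q\in(1/2,1)$. The vertices of a graph $G$ arrive in a uniformly random order $\sigma$.

Agent $v$ knows $G$, $q$ and $\sigma$, and sees her signal and the predictions of her earlier neighbors. Her prediction $a_v$ is the more likely value of $\theta$, with ties resolved by her signal. Put
$$\varepsilon_\sigma(v)=\Pr(a_v\ne\theta\mid\sigma),\qquad \varepsilon(v)=\mathbb E\,\varepsilon_\sigma(v),\qquad M(G)=\sum_v\varepsilon(v).$$
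The learning rate of [6] is $1-M(G)/|V(G)|$. All implicit constants depend only on $q$.

We write $N(v)$ for the neighborhood of $v$, and $N[v]=N(v)\cup\{v\}$. A *source* is an agent who precedes all her neighbors, and hence predicts her own signal. Let $\beta=2\sqrt{q(1-q)}<1$.

**Lemma 2.1.** *Fix $\sigma$.*

*(a) If $u$ is an earlier neighbor of $v$, then $\varepsilon_\sigma(v)\le\varepsilon_\sigma(u)$.*

*(b) If $v$ is adjacent to $s$ sources, then $\varepsilon_\sigma(v)\le\beta^s$.*

*Proof.* Agent $v$ could copy $u$, or follow the majority of the sources. By Chernoff's bound, at least half of $s$ signals are wrong with probability at most $\beta^s$. ∎

Part (a) is the usual improvement principle [1, 8].

We often generate $\sigma$ from independent exponential arrival times $t_v$ of mean $1$. Then $\mathcal F_t$ denotes the history of arrivals up to time $t$.

**Definition 2.2.** A graph $G'$ is a *$(k,\Delta)$-modification* of $G$ if there is a set $Z$ of at most $k$ vertices such that:

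- $G-Z$ and $G'-Z$ have the same vertex set;
- each vertex lies in at most $\Delta$ pairs that form an edge in exactly one of $G-Z$ and $G'-Z$.

Vertices of $Z$ may be inserted, deleted or rewired arbitrarily. As in [6], modifications are made before the order is drawn and are known to the agents, and inserted agents are Bayesian.

Any $k$ vertex insertions or deletions together with $f$ edge insertions or deletions produce a $(k+2f/\Delta,\Delta)$-modification. To see this, add to $Z$ the vertices that meet more than $\Delta$ changed edges.

## 3 Limits and Robustness of Network Learning

### 3.1 Unavoidable Mistakes

An agent can contribute information only by acting on her signal, which makes her wrong with constant probability. Sparsity and modifications force further mistakes.

**Proposition 3.1.**

*(a) Fix an order of $n$ agents and any rules in which each prediction depends on the agent's signal and on earlier predictions. The expected number of mistakes is at least*
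$$(1-o(1))\,\frac{1-q}{(2q-1)\ln\frac q{1-q}}\,\ln n ,$$
*uniformly over the rules.*

*(b) If $G$ has $n$ vertices and average degree at most $D$, then $M(G)\ge(1-q)n/(D+1)$.*

*(c) For such a graph with $D\ge1$, inserting $k$ vertices can force $M\ge(1-q)k$. Deleting at most $f$ edges can force $M\ge(1-q)\min\{n/2,\lfloor f/2D\rfloor\}$.*

Part (a) is Wald's sample-size argument [14], and parts (b) and (c) are elementary. The proof is in Appendix A. The rest of the paper matches these bounds.

### 3.2 The Cost of an Inserted Agent

The robustness proof in [6] considers an agent who arrives before all modified vertices. That event is too rare for our purposes. In a sparse network, many inserted vertices adjacent to everyone will arrive before any original agent has seen a neighbor, and they will eliminate all later sources. We must show that such intruders supply the information they suppress.

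**Lemma 3.2 (Exchange).** *In any graph, for every vertex $z$ and integer $j\ge0$,*
$$\sum_{x\in N(z)}\Pr\big(z\text{ is first in }N[x]\text{ and }z\text{ is adjacent to exactly }j\text{ sources}\big)\le1 .$$

*Proof.* Take a pair $(\sigma,x)$ for which the event holds, and let $\sigma'$ be $\sigma$ with $x$ and $z$ exchanged. The two orders share the prefix $P$ that precedes $z$ in $\sigma$. Whether a vertex of $P$ is a source depends only on $P$. In $\sigma$, all $j$ sources adjacent to $z$ lie in $P$.

No neighbor of $x$ lies in $P$, so $x$ is a source in $\sigma'$. It is therefore the $(j+1)$-st source of $\sigma'$ that belongs to $N(z)$. Thus $\sigma'$ determines $x$, and then $\sigma$. The number of pairs is at most the number of orders. ∎

Combine this with Lemma 2.1 and sum over $j$. Among the agents whose closed neighborhood is first entered by a given neighbor $z$, the expected number of mistakes is at most $\sum_j\beta^j=1/(1-\beta)$, whatever the degree of $z$.

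## 4 Constructing Optimal Networks

### 4.1 The Ruler Network

We place the agents on a line and give a few of them a longer reach, like the marks on a ruler. Set
$$a=\Big\lceil4000\max\Big\{1,\frac{\ln8}{\ln(1/\beta)}\Big\}\Big\rceil ,$$
and let $b\ge4$ be an integer that is sufficiently large in terms of $a$.

Given $n$ and an even $d$, let $h=\lfloor\frac12\log_2d\rfloor$. The *level* $\nu(v)$ of $v\in[n]$ is the largest $j\le h$ such that $2^j$ divides $v$. Call $v$ a *celebrity* if $\nu(v)\ge b$, and define her *range* by
$$r(v)=\begin{cases}a\,\nu(v)\,d&\text{if }v\text{ is a celebrity},\\ d&\text{otherwise}.\end{cases}$$
The *ruler network* $H_{n,d}$ joins distinct $u,v\in[n]$ when $|u-v|\le\max\{r(u),r(v)\}$.

**Theorem 4.1.** *Let $d\ge2$ be even, with $d\le n/(200a\ln n)$. Then $H_{n,d}$ has average degree at most $6d$, and every $(k,d/8)$-modification $G'$ of it satisfies*
$$M(G')=O(n/d+k).$$
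*If $k=0$, and in particular in $H_{n,d}$ itself, every agent has error $O(1/d)$.*

**Corollary 4.2.** *Let $n\ge2$, $1\le D\le n$ and $0\le k\le n$. Among $n$-vertex graphs of average degree at most $D$, the least worst-case value of $M$ after at most $k$ vertex insertions or deletions is*
$$\Theta(\log n+n/D+k).$$
*If $D\le n/\ln n$ and up to $f\le nD$ edges may also be changed, it is $\Theta((n+f)/D+k)$.*

*Proof.* The lower bounds follow from Proposition 3.1. For the upper bounds, apply Theorem 4.1 with the largest even $d\le\min\{D/6,\ n/(200a\ln n)\}$. If this minimum is below $2$, then $D$ or $n$ is bounded and $M\le2n$ suffices. ∎

Theorem 4.1 also boosts sparse graphs without new vertices. If a graph on $[n]$ has maximum degree at most $d/8$, its union with $H_{n,d}$ is a $(0,d/8)$-modification. So adding at most $3nd$ edges gives every agent error $O(1/d)$.

The idea behind the construction is as follows. Sources appear by time about $1/d$, at a density of about one per $d$ positions. A celebrity of level $\ell$ sees $\Omega(a\ell)$ of them, so her error is at most $8^{-\ell}$. By time $4^\ell/d$, such a celebrity has arrived nearby and her accuracy has been passed along the line. The error at time $t$ thus falls like $(td)^{-3/2}$, until it reaches $O(d^{-3/2})$, and its integral is $O(1/d)$.

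The thinning of the levels controls premature celebrities. Range grows linearly with the level while frequency falls exponentially. Silencing a stretch of length proportional to $\ell d$ therefore has probability exponentially small in $\ell$.

We now make this precise. Fix a modification $G'$ with exceptional set $Z$, and call the vertices of $[n]\setminus Z$ *good*. From here on, neighborhoods, sources and errors refer to $G'$. Put
$$\tau=\frac1{200d},\qquad T_\ell=\frac{4^\ell}{d}.$$

A good vertex $x$ is *captured* if the first arrival $z$ in $N[x]$ belongs to $Z$ and $t_z\le\tau$. Let $s(x)$ be the number of sources adjacent to this $z$. By Lemma 2.1,
$$\varepsilon_\sigma(x)\le\beta^{s(x)}.\tag{1}$$

Let $F_j$ be the set of captured $x$ with $s(x)\le j$. For $v\in[n]$, let $J(v)$ be the least $j\ge0$ such that some interval $I\subseteq[n]$ containing $v$ has $|I\cap F_j|\ge|I|/8$. If there is no such $j$, put $J(v)=\infty$ and $\beta^{J(v)}=0$. All these objects are determined by $\mathcal F_\tau$.

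**Lemma 4.3.** $\ \mathbb E\sum_v\beta^{J(v)}\le16k/(1-\beta)^2$.

*Proof.* Lemma 3.2 gives $\mathbb E|F_j|\le(j+1)k$. We use the covering argument from the Hardy–Littlewood maximal inequality. Among the intervals with $|I\cap F_j|\ge|I|/8$, choose a minimal subfamily with the same union. No point lies in three of its members, so the union has at most $16|F_j|$ points. Hence $\sum_v\beta^{J(v)}\le16\sum_j\beta^j|F_j|$. Take expectations. ∎

A *window of level $\ell$*, for $b\le\ell\le h$, is an interval $W\subseteq[n]$ of length $200a\ell d$. The bound on $d$ ensures that every vertex lies in one. A window is *intact* if $|W\cap Z|\le d/2^\ell$.

**Lemma 4.4.** *Let $v$ be a good vertex in an intact window of level $\ell$. There is an event $B\in\mathcal F_{T_\ell}$ with $\Pr(B)\le6\cdot8^{-\ell}$ such that, outside $B$,*
$$t_v>T_\ell\quad\Longrightarrow\quad\varepsilon_\sigma(v)\le8^{-\ell}+\beta^{J(v)} .$$

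The proof, given in Appendix B, has two cases. Either the window produces many sources and a celebrity aggregates them, or much of the window is captured and (1) supplies an accurate agent. Appendix B also proves the degree bound.

*Proof of Theorem 4.1.* If $h<b$, then $d$ is bounded and the error bounds are trivial. Otherwise, for each good $v$ and each level $\ell$, fix a window $W_\ell(v)$ containing $v$. Let $\lambda(v)\le h$ be the largest level such that $W_b(v),\dots,W_{\lambda(v)}(v)$ are all intact. Put $\lambda(v)=b-1$ if $W_b(v)$ is not intact.

Suppose $\lambda(v)\ge b$. We apply Lemma 4.4 at level $\ell<\lambda(v)$ when $T_\ell<t_v\le T_{\ell+1}$, and at level $\lambda(v)$ when $t_v>T_{\lambda(v)}$. By memorylessness,
$$\Pr(B,\ T_\ell<t_v\le T_{\ell+1})\le\Pr(B)\,T_{\ell+1}.$$
Therefore
$$\varepsilon(v)\le T_b+\sum_{\ell\ge b}7\cdot8^{-\ell}\,T_{\ell+1}+7\cdot8^{-\lambda(v)}+\mathbb E\beta^{J(v)}
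=O\big(1/d+8^{-\lambda(v)}\big)+\mathbb E\beta^{J(v)}.\tag{2}$$
The final bound is trivial when $\lambda(v)=b-1$. Also $8^{-h}\le8/d$. If $Z$ is empty, then $\lambda(v)=h$ and $J(v)=\infty$, which proves the last assertion.

In general, each vertex of $Z$ lies in $W_\ell(v)$ for at most $400a\ell d$ vertices $v$. So $W_\ell(v)$ fails to be intact for at most $400a\ell2^\ell k$ vertices $v$, and
$$\sum_{v\text{ good}}8^{-\lambda(v)}\le\frac{8n}d+\sum_{\ell\ge b}8^{1-\ell}\cdot400a\ell2^\ell k=O(n/d+k).$$
Sum (2), apply Lemma 4.3, and count at most $k$ mistakes for $Z$. ∎

### 4.2 Boosting Arbitrary Networks

Our last result does not need the order to be known. In the *hidden-order model*, an agent observes her signal, the set of her earlier neighbors, and their predictions. She may also observe any prescribed function of the sequence of agents who arrived before her. An *equilibrium* is a profile of possibly randomized rules in which each agent minimizes her probability of error.

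Without the extra observation, this is the model of [2, 3]. It also contains the model of Section 2, where a prediction depends on $\sigma$ only through the preceding part of the order.

**Theorem 4.5.** *For every $k\ge2$ there is an explicit graph $B_k$ on at most $k$ vertices, with a distinguished clique $K$, that has the following property. Take any graph $G$ on $n$ vertices, add a disjoint copy of $B_k$, and join every vertex of $G$ to all of $K$. In every equilibrium of the hidden-order model:*

*(a) each vertex of $G$ has error $O(1/k)$;*

*(b) the vertices of $B_k$ make $O(\log^2k)$ mistakes in expectation.*

Taking $k$ proportional to $n$ gives networks of every large size with $O(\log^2n)$ expected mistakes in all equilibria.

Part (a) is optimal when the order is known. By [6, Section 3.2], deleting $k$ vertices multiplies a remaining agent's error by at most $k+1$. So an agent with error $\varepsilon$ in $G$ has error at least $\varepsilon/(k+1)$ after any $k$ insertions.

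The gadget contains panels of many sizes, each a collection of small celebrity graphs whose celebrities lie in $K$. The first celebrity of a group knows that the guinea pigs she sees decided alone. The first members of a panel are therefore mostly correct, with very high probability. Later members cannot tell who came first, but a panel's reliability decays only polynomially as it fills, and the next panel takes over in time. The proof is in Appendix C.

## 5 Conclusion

When agents know the random order, a fixed network of self-interested agents can match a planner's number of mistakes up to a constant factor. It can do so while being as sparse and as robust as the elementary lower bounds allow. For any network that fails to learn, $k$ inserted agents reduce the average error of the original agents to $\Theta(1/k)$ at best, and this is attained.

Three questions remain open.

1. With a hidden order, is the optimum $\Theta(\log n)$, or is some of our extra logarithmic factor necessary?
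2. The ruler network has a few agents whose degree exceeds the average by a logarithmic factor. Can a regular graph make only $O(\log n)$ mistakes?
3. We have not optimized constants. Does the leading constant under random orders equal the one in Proposition 3.1(a)?

## A Proofs of the Lower Bounds

*Proof of Proposition 3.1.* (a) By conditioning on any private randomness, we may assume the rules are deterministic. Call an agent *active* if, given the earlier predictions, her two possible signals lead to different predictions. Given $\theta$ and the past, an active agent errs with probability at least $1-q$. If $X$ counts the active agents and $M$ is the expected number of mistakes, then $M\ge(1-q)\mathbb EX$.

Let $P_i$ be the law of the sequence of predictions given $\theta=i$, and put $I=(2q-1)\ln\frac q{1-q}$. By the chain rule for relative entropy,
$$\mathrm{KL}(P_0\|P_1)+\mathrm{KL}(P_1\|P_0)=2I\,\mathbb EX\le\frac{2IM}{1-q}.$$

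We may assume $M\le\ln^2n$. Some agent then has error $\varepsilon\le\ln^2n/n$. Her errors $\alpha_0,\alpha_1$ in the two states sum to $2\varepsilon$. By data processing, for large $n$ the left side above is at least
$$(1-2\varepsilon)\ln\frac{(1-\alpha_0)(1-\alpha_1)}{\alpha_0\alpha_1}\ \ge\ (1-2\varepsilon)\ln\frac{1-2\varepsilon}{\varepsilon^2}\ \ge\ (2-o(1))\ln n .$$

(b) Vertex $v$ is a source with probability $1/(\deg v+1)$, and a source errs with probability $1-q$. Sum over $v$ and use convexity.

(c) Insert $k$ isolated vertices. For the second claim, at least $n/2$ vertices have degree at most $2D$, and each can be isolated by at most $2D$ edge deletions. ∎

## B Analysis of the Ruler Network

### B.1 Degrees

For $j\le h$, an interval $I$ of at least $d$ integers contains between $|I|/2^{j+1}$ and $2|I|/2^j$ multiples of $2^j$. We take $b$ large enough that
$$6a\sum_{j\ge b}j2^{-j}\le\frac12,\qquad \sum_{j\ge b}2(1+2j)\Big(\frac{\sqrt e}2\Big)^j\le\frac1{6a}.\tag{3}$$
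Several estimates below also use that $\ell\ge b$ is large in terms of $a$.

If $h<b$, there are no celebrities and all degrees in $H_{n,d}$ are at most $2d$. Assume from now on that $h\ge b$, so $d\ge256$.

The celebrities of level $j$ whose range covers a given point lie in an interval of length at most $3ajd$, so there are at most $6ajd/2^j$ of them. By (3), at most $d/2$ celebrities cover any point with their range. Hence every good $x$ satisfies
$$|N[x]\setminus Z|\le2r(x)+1+d/2+d/8\le3r(x).\tag{4}$$
For any interval $I\subseteq[n]$ with $|I|\ge d$,
$$\sum_{x\in I}r(x)\le d|I|+\sum_{j\ge b}ajd\cdot\frac{2|I|}{2^j}\le2d|I|.\tag{5}$$
Applied to the unmodified graph with $I=[n]$, these bounds show that the average degree is at most $6d$.

### B.2 Proof of Lemma 4.4

Let $W$ be the window and $T=T_\ell$. Note that $T\le1$ and $\tau\le T/200$. Divide $W$ into $200$ *segments* of length $a\ell d$. We define six events in $\mathcal F_T$, each of probability at most $8^{-\ell}$, and take $B$ to be their union.

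**Step 1: early good vertices cover little of the window.** For good $y$, let $c_y=|(N[y]\cap W)\setminus Z|$, and put
$$Y=\sum_{y\text{ good}}c_y\mathbf 1\{t_y\le\tau\}.$$
Let $B_1$ be the event $Y\ge|W|/4$. With $\mu=1/(6ad)$, independence gives
$$\ln\mathbb Ee^{\mu Y}\le\tau\sum_y(e^{\mu c_y}-1).$$

Call $y$ *heavy* if it is a celebrity whose range reaches $W$, and *light* otherwise. Every light $y$ has $c_y\le3d$. For a non-celebrity this is (4). For a light celebrity, each neighbor in $W\setminus Z$ is either a celebrity whose range covers $y$ or one of at most $d/8$ new neighbors. So $\mu c_y\le1$, and by (4) and (5) the light vertices contribute at most
$$2\mu\sum_yc_y=2\mu\sum_{x\in W\setminus Z}|N[x]\setminus Z|\le12\mu d|W|$$
to the sum.

A heavy vertex of level $j$ has $\mu c_y\le j/2$, by (4). These vertices lie in an interval of length $|W|+2ajd\le(1+2j)|W|$. By (3), the heavy vertices contribute at most
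$$\sum_{j\ge b}2(1+2j)|W|2^{-j}e^{j/2}\le\frac{|W|}{6a}=\mu d|W|.$$

Thus $\ln\mathbb Ee^{\mu Y}\le13\mu|W|/200\le\mu|W|/8$, and
$$\Pr(B_1)\le e^{-\mu|W|/8}\le e^{-4\ell}\le8^{-\ell}.$$

**Step 2: uncovered vertices produce sources.** Let $U(t)$ count the good $x\in W$ such that no vertex of $N[x]$ has arrived by time $t$. Let $S(t)$ count the good sources in $W$ that have arrived by time $t$. The process $S$ has unit jumps at rate $U$, so
$$\exp\Big(-S(t)+(1-e^{-1})\int_0^tU(u)\,du\Big)$$
is a martingale with mean $1$.

Let $B_2$ be the event that $U(\tau)\ge|W|/4$ and $S(\tau)<a\ell/10$. Since $U$ is nonincreasing and $\tau|W|/4=a\ell/4$, Markov's inequality gives
$$\Pr(B_2)\le\exp\big(a\ell/10-(1-e^{-1})a\ell/4\big)\le e^{-a\ell/20}\le8^{-\ell}.$$

**Step 3: edge deletions hide few sources.** A *lost neighbor* of a good vertex $u$ is a good vertex adjacent to $u$ in $H_{n,d}$ but not in $G'$. Each $u$ has at most $d/8$ of them.

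Let $B_3$ be the event that some good $u\in W$ with $t_u\le T$ has at least $a\ell/4000$ lost neighbors that arrive by time $\tau$. Since $a\ge4000$, a union bound gives
$$\Pr(B_3)\le|W|\,T\,(\tau d/8)^\ell=200a\ell\,4^\ell\,1600^{-\ell}\le8^{-\ell}.$$

**Step 4: celebrities arrive in time.** Because $W$ is intact, each segment contains at least $a\ell d/2^{\ell+1}-d/2^\ell\ge d/2^\ell$ good vertices of level at least $\ell$. Each arrives during $(\tau,T/2]$ with probability at least $e^{-1/2}(T/2-\tau)\ge T/4$.

Let $B_4$ be the event that some segment has no such arrival. Then
$$\Pr(B_4)\le200\exp(-2^\ell/4)\le8^{-\ell}.$$

**Step 5: a captured vertex arrives in time.** Let $Q$ be the set of captured $x\in W$ with $s(x)\ge J(v)$. It is determined by $\mathcal F_\tau$.

Let $B_5$ be the event that $|Q|\ge|W|/8$ and no member of $Q$ has arrived by time $T/2$. By memorylessness,
$$\Pr(B_5)\le\exp\big(-(T/2-\tau)|W|/8\big)\le\exp(-|W|T/32)\le8^{-\ell}.$$

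**Step 6: accuracy travels to $v$.** Divide $W$ into $g=400a\ell$ *cells* of length $d/2$, and divide $(T/2,T]$ into $g$ equal *slots*. Call a good vertex of $W$ *usable* if it lies outside the cell of $v$ or is adjacent to $v$.

Distinct vertices in the same or consecutive cells are adjacent in $H_{n,d}$. So a good $x\in W$ has at least
$$d/2-d/2^\ell-d/8-d/8-2\ \ge\ d/8$$
usable neighbors in its own cell and in each cell next to it. Each of them arrives in a given slot with probability at least $T/(6g)$.

Let $B_6$ be the event that, for some good $x\in W$ with $t_x\le T$, one of these cells and some slot, no usable neighbor of $x$ in that cell arrives in that slot. Then
$$\Pr(B_6)\le|W|T\cdot3g\cdot\exp\big(-4^\ell/(48g)\big)\le8^{-\ell}.$$

Suppose $B_6$ fails and $t_v>T$, and let $x_0\in W$ be any good vertex with $t_{x_0}\le T/2$. Successively choose a usable neighbor $x_i$ of $x_{i-1}$ that arrives in slot $i$. Move one cell toward $v$ at each step, and remain in the cell of $v$ once there. Then $x_g$ is an earlier neighbor of $v$. Lemma 2.1(a) gives
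$$\varepsilon_\sigma(v)\le\varepsilon_\sigma(x_0).\tag{6}$$

**Combining the steps.** Suppose none of the six events occurs and $t_v>T$. At time $\tau$, every good vertex of $W$ is captured, is counted by $U(\tau)$, or has a good arrival in its closed neighborhood. The last class has at most $Y<|W|/4$ members, and $|W\cap Z|\le|W|/4$. So at least one of the following cases holds.

*Case 1: $U(\tau)\ge|W|/4$.* Since $B_2$ fails, some segment contains at least $a\ell/2000$ good sources that arrived by time $\tau$. Since $B_4$ fails, this segment contains a good vertex $u$ of level at least $\ell$ with $\tau<t_u\le T/2$. Her range covers the segment. Since $B_3$ fails, she is adjacent to at least $a\ell/4000$ of those sources. By Lemma 2.1(b) and the choice of $a$, we have $\varepsilon_\sigma(u)\le8^{-\ell}$. Apply (6) with $x_0=u$.

*Case 2: at least $|W|/4$ vertices of $W$ are captured.* Then $J(v)$ is finite. By its minimality, fewer than $|W|/8$ of these vertices have $s(x)<J(v)$, so $|Q|\ge|W|/8$. Since $B_5$ fails, some $x_0\in Q$ has arrived by time $T/2$. By (1) and (6), $\varepsilon_\sigma(v)\le\beta^{J(v)}$. ∎

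## C Proof of Theorem 4.5

We use one consequence of equilibrium. If an event $E$ and a guess $\hat a$ are determined by the information of agent $v$, then
$$\Pr(E,\ a_v\ne\theta)\le\Pr(E,\ \hat a\ne\theta).\tag{7}$$
Otherwise she would gain by switching to $\hat a$ on $E$. An agent who sees nobody predicts her signal, because the order is independent of $\theta$ and the signals.

We also use two standard tail bounds [7]. A binomial or hypergeometric variable $X$ with mean $\mu$ satisfies $\Pr(X\le\mu/2)\le e^{-\mu/8}$. A binomial one satisfies $\Pr(X\ge x)\le(e\mu/x)^x$.

**Construction.** Choose an integer $A_0$ with $\beta^{A_0}\le2^{-40}$, and put $A=20000\max\{2A_0,320\}$. Let $K$ be a clique of $\kappa=\lfloor k/2\rfloor$ *advisers*.

A *scale* is a power of two $m$ with $m\ge m_0$ and $4^m\le\kappa$. Here $m_0\ge2$ is a large power of two depending only on $q$.

For each scale $m$, choose a *panel* in $K$ consisting of $g=16000m$ disjoint *groups*, each of $y=\lceil\kappa2^{-m}\rceil$ advisers. Different panels are disjoint. Give each group its own $Amy$ guinea pigs, adjacent to all members of that group and to nobody else.

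Since $y\le2\kappa2^{-m}$, the panels and guinea pigs together have at most
$$\kappa\sum_{m\ge m_0}32000m(1+Am)2^{-m}\le\kappa$$
vertices. So the panels fit in $K$, and $B_k$ has at most $k$ vertices. If there is no scale, then $k$ is bounded and the theorem is trivial.

**Step 1: the first members of a panel.** Fix a scale $m$, and put $\rho=160m$ and $\delta=2^{-30m}$. We claim that, except with probability $\delta$, at most $\rho/4$ of the first $\rho$ members of the panel are wrong.

Call a member *informed* if she sees no other member of her group and sees at least $A_0m$ of its guinea pigs. Those guinea pigs saw nobody. She knows whether she is informed, and she knows her rank within the panel. Apply (7) to the majority of her guinea pigs and sum over her possible identities. For each $l$, the $l$-th member is then both informed and wrong with probability at most $\beta^{A_0m}\le2^{-40m}$.

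Let $t_0=10^{-4}/y$. We have three further estimates.

- The number of a group's guinea pigs arriving by $t_0$ is binomial with mean at least $Am/20000$. It is below $A_0m$ with probability at most $2^{-40m}$.
- The number of panel members arriving by $t_0$ is binomial with mean at most $\rho/100$. It is at least $\rho/8$ with probability at most $(0.08e)^{20m}\le2^{-40m}$.
- Given the earlier members, each of the first $\rho$ members belongs to an already represented group with probability at most $\rho/g=1/100$. By comparison with a binomial variable, at least $\rho/8$ do so with probability at most $2^{-40m}$.

If none of these failures occurs, all but at most $\rho/4$ of the first $\rho$ members are informed. The claim follows, since $(\rho+g+2)2^{-40m}\le\delta$.

**Step 2: later members of a panel.** For $\rho\le l\le gy$, let $\pi_l$ be the probability that at least half of the first $l$ members are wrong. Member $l+1$ can follow their majority, so by (7) she errs with probability at most $\pi_l$.

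Outside the exceptional event of Step 1, having $l/2$ wrong members requires at least $l/4$ mistakes among members $\rho+1,\dots,l$. Markov's inequality gives
$$\pi_l\le\delta+\frac4l\sum_{i=\rho}^{l-1}\pi_i .$$
Since $\sum_{i<l}i^4\le l^5/5$, induction yields $\pi_l\le\delta l^4$.

**Step 3: a guess from the first $i$ advisers.** For $4^{m_0}\le i\le\kappa$, let $m$ be the scale with $4^m\le i<16^m$. Let $\hat a_i$ be the majority prediction of the members of panel $m$ among the first $i$ advisers, with ties broken arbitrarily. This guess needs only the set of those advisers and their predictions.

The number of these panel members is hypergeometric, with mean $igy/\kappa\ge16000m$. It is therefore below $\rho$ with probability at most $\delta$. By Step 2,
$$\eta_i:=\Pr(\hat a_i\ne\theta)\le\delta+\delta i^5\le2\cdot2^{-10m}\le i^{-2}.$$
For $i<4^{m_0}$, put $\hat a_i=0$. Then $\eta_i=O((i+1)^{-2})$ for all $0\le i\le\kappa$.

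By (7), adviser $i+1$ errs with probability at most $\eta_i$. Hence the advisers make $O(1)$ mistakes in expectation.

**Step 4: the original agents.** A vertex $v$ of $G$ can use $\hat a_i$ when she sees exactly $i$ advisers. Condition on $\theta$ and on the whole history up to the prediction of the $i$-th adviser. This determines $\hat a_i$. If $v$ has not yet arrived, she precedes all remaining advisers with probability $1/(\kappa-i+1)$. By (7),
$$\varepsilon(v)\le\sum_{i=0}^{\kappa}\frac{\eta_i}{\kappa-i+1}=O(1/\kappa).$$
This proves (a).

**Step 5: the guinea pigs.** Fix a group of scale $m$, and let $R$ be the number of its members who are wrong. A guinea pig sees no member with probability $1/(y+1)$. Otherwise she can follow the majority of the $l$ members she sees, which is wrong or tied only if $l\le2R$.

For $1\le l\le y/2$, condition as in Step 4. Given the history up to the $l$-th member, she sees exactly $l$ members with probability at most $2/y$. These values of $l$ therefore contribute at most $4\mathbb ER/y$ to the error of her guess. The values $l>y/2$ contribute at most $\Pr(R\ge y/4)\le4\mathbb ER/y$.

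By (7), the $Amy$ guinea pigs of the group make at most $Am(1+8\mathbb ER)$ mistakes in expectation. By Step 3, the sum of $\mathbb ER$ over all groups of all scales is $O(1)$. The scales are powers of two not exceeding $\log_4\kappa$, so the total is at most
$$\sum_m16000Am^2+O(\log k)=O(\log^2k).$$
Together with Step 3, this proves (b). ∎
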